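\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}

\title{Second-order accuracy of a goodness-of-fit test\\ for extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genest, Kojadinovic, Ne\v{s}lehov\'a and Yan [\textit{Bernoulli} \textbf{17} (2011) 253--275] test a copula model through the Cram\'er--von Mises distance between a rank-based and a parametric estimate of its Pickands dependence function. They find the null limit of this statistic and show that a parametric bootstrap is consistent. It is proved here that, for smooth families in any dimension, the error of the limiting distribution and the error in the level of the bootstrap test are both at most $1/n$, up to logarithmic factors. For the limiting distribution, this exponent cannot be improved. More generally, the errors are at most $n^{-(1+\beta)/2}$, up to logarithms, when the model has H\"older regularity $\beta\in[0,1]$. The case $\beta=0$ covers copulas without a density, such as those of Marshall and Olkin. Neither max-stability nor tail monotonicity is assumed.
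\end{abstract}

\section{Introduction}

Consider a random sample $X_1,\ldots,X_n$ from a $d$-variate distribution, $d\ge2$, with continuous margins $H_1,\ldots,H_d$ and copula $C$. Let $\Delta=\{w\in(0,1)^d: w_1+\cdots+w_d=1\}$, and let $\mathrm{d}w$ be the uniform probability measure on $\Delta$. The copula is of extreme-value type, with Pickands dependence function $A$, if
\[
C(\ee^{-xw_1},\ldots,\ee^{-xw_d})=\ee^{-xA(w)}
\]
for all $x>0$ and $w\in\Delta$.

For $d=2$, Genest \textit{et al.} \cite{GKNY} proposed to test $H_0: C\in\{C_\theta:\theta\in\mathcal O\}$, where $\mathcal O\subset\R^p$ is open, by means of
\begin{equation}\label{eq:S}
S_n=n\int_\Delta\{A_n(w)-A_{\theta_n}(w)\}^2\dd w .
\end{equation}
Here $A_n$ is one of the nonparametric estimators of Genest and Segers \cite{GS}, and $\theta_n$ is a rank-based estimator of $\theta$. Propositions 1 and 4 of \cite{GKNY} give the null limit of $S_n$ for twice continuously differentiable Pickands functions and for left-tail decreasing (LTD) copulas with a continuous density. The parametric bootstrap is justified there by the likelihood argument of Genest and R\'emillard \cite{GR}.

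This theory has since been extended in several ways. Gudendorf and Segers \cite{GuS} treated the estimators in any dimension, and Kojadinovic \textit{et al.} \cite{KSY} derived multivariate tests from them. Berghaus \textit{et al.} \cite{BBV} allowed for serial dependence. Segers \cite{Seg} and B\"ucher \textit{et al.} \cite{BSV} weakened the smoothness needed for the empirical copula process to converge. The quantitative tool in this literature is Stute's representation, whose remainder is of order $n^{-1/4}$ up to logarithms \cite{BP,Seg}. To our knowledge, no rate has been published for the null distribution of $S_n$ or for the level of the test. Moreover, an argument that bounds the error of a linear approximation can be expected to give $n^{-1/2}$ at best, which is the size of the quadratic terms.

This paper shows that, for the usual families, both errors are $O\{(\log n)^K/n\}$ for some constant $K$. The terms of order $n^{-1/2}$ cancel, including those due to the ranks and those due to resampling from $C_{\theta_n}$ rather than $C_\theta$. The test itself needs no modification.

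Rates of this kind are classical for quadratic forms in sums of independent vectors and for degenerate $U$-statistics; see G\"otze \cite{G79}, Bentkus and G\"otze \cite{BG}, and G\"otze and Zaitsev \cite{GZ}. Chakraborty and Das \cite{CD} give Berry--Esseen bounds for norms of Hilbert-valued $U$-statistics. These results do not apply to $S_n$, which is built from ranks through a score function that is unbounded and not differentiable. In particular, the extreme ranks contribute terms of order $n^{-1/2}$ at every order of a Taylor expansion. Three known ideas are used below: the symmetrization inequality of G\"otze \cite{G79}, the use of Hoeffding's decomposition inside a characteristic function as in van Zwet \cite{vZ}, and the parity argument that explains the accuracy of two-sided bootstrap procedures \cite{Hall}. The additional work concerns the extreme ranks and the kink of the score.

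Section \ref{sec:2} defines the estimators. The null distribution and the bootstrap are studied in Sections \ref{sec:3} and \ref{sec:4}, and the conditions are verified for standard families in Section \ref{sec:5}. All proofs are in the appendices.

\section{The test statistic}\label{sec:2}

It is convenient to work with Gumbel margins. Let $G(z)=\exp(-\ee^{-z})$ and $J=G^{-1}$. With $R_{ij}$ the rank of $X_{ij}$ among $X_{1j},\ldots,X_{nj}$, put
\[
Z_{ij}=J\{H_j(X_{ij})\},\qquad \hat Z_{ij}=J\{R_{ij}/(n+1)\}.
\]
A generic copy of $Z_i=(Z_{i1},\ldots,Z_{id})$ is denoted by $Z=(Z^1,\ldots,Z^d)$. Growth is measured by the convex function
\[
\lambda(z)=1+\sum_{j=1}^d(|z_j|+\ee^{-z_j}),
\]
which on the copula scale grows logarithmically at the boundary. The norm and inner product of $L^2(\Delta)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\subsection{Nonparametric estimation of $A$}

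Let $\gamma$ be Euler's constant. Take $h(x)=\ee^{-x}$ and $\chi(x)=1/x$ for the estimator of Pickands \cite{Pic}, or $h(x)=x$ and $\chi(x)=\ee^{x-\gamma}$ for the CFG estimator of Cap\'era\`a \textit{et al.} \cite{CFG}. Their rank-based versions are
\[
A_n(w)=\chi\Bigl\{c_n+\frac1n\sum_{i=1}^n\Phi_w(\hat Z_i)\Bigr\},\qquad
\Phi_w(z)=h\Bigl\{\max_j(z_j+\log w_j)\Bigr\}.
\]
Here $c_n=0$ for the uncorrected estimators. The end-point correction corresponds to $c_n=\E h(Z^1)-n^{-1}\sum_ih(\hat Z_{i1})$, which is deterministic and $O(n^{-1}\log n)$. All four versions are covered below.

For any copula $C_\theta$, put $\mu_\theta(w)=\E_\theta\Phi_w(Z)$ and $A_\theta=\chi(\mu_\theta)$. If $C_\theta$ is of extreme-value type, this is its Pickands function. For other bivariate copulas, it is the function denoted by $A_C^{\mathrm P}$ or $A_C^{\mathrm{CFG}}$ in \cite{GKNY}.

The influence function of a rank average $n^{-1}\sum_i\varphi(\hat Z_i)$ is
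\[
\mathcal I\varphi(y)=\varphi(y)-\E\varphi(Z)+\sum_{j=1}^d\E\{\partial_j\varphi(Z)\kappa(Z^j,y_j)\},
\qquad \kappa(z,y)=\frac{\one(y\le z)-G(z)}{G'(z)} .
\]
By convention, $\partial_j\Phi_w(z)$ equals $h'(z_j+\log w_j)$ if $j$ is the first index attaining the maximum, and is zero otherwise.

\subsection{Parametric estimation of $A$}

The estimator $\theta_n$ is a function of the ranks with values in $\mathcal O$. It will be expanded in terms of two kinds of \emph{basic statistics}, defined relative to a constant $K_0$:
\begin{enumerate}
\item[(i)] $n^{-1}\sum_i\varphi(\hat Z_i)-\E\varphi(Z)$, where $\varphi$ is of class $C^3$ and its derivatives of orders $0$ to $3$ are bounded by $K_0\lambda^{K_0}$;
\item[(ii)] the sample Kendall's tau of two coordinates $j$ and $k$, minus its expectation $\tau_{jk}$.
\end{enumerate}
Their influence functions are $\mathcal I\varphi(y)$ and $2[\E\operatorname{sgn}\{(y_j-Z^j)(y_k-Z^k)\}-\tau_{jk}]$, respectively. As shown in Section \ref{sec:5}, this accommodates the three methods considered in \cite{GKNY}: inversion of Kendall's tau, inversion of Spearman's rho, and maximum pseudo-likelihood \cite{GGR}.

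\section{Null distribution of the test statistic}\label{sec:3}

Fix $\beta\in[0,1]$ and a compact set $\mathcal K\subset\mathcal O$. Write $\delta(w,w')=\max_j|\log(w_j/w_j')|$. The following conditions are to hold under $C_\theta$, with a single constant $K_0$, for all $\theta$ in a neighborhood of $\mathcal K$.
\begin{enumerate}
\item[(A)] On some cube $B\subset[-K_0,K_0]^d$ with side $1/K_0$, the law of $Z$ dominates $1/K_0$ times Lebesgue measure.
\item[(B)] For $j\ne k$ and all intervals $I$, $\Pr(Z^k\in I\mid Z^j)\le\Lambda(Z^j)|I|^\beta$, where $\{\E\Lambda(Z^j)^r\}^{1/r}\le(K_0r)^{K_0}$ for all $r\ge1$.
\item[(C)] There are a vector $\dot A_\theta(w)$ and a matrix $\ddot A_\theta(w)$, bounded by $K_0$, such that $|\dot A_\theta(w)-\dot A_\theta(w')|\le K_0\delta(w,w')^\beta$ and, for $|a|\le1/K_0$,
\[
\sup_w|A_{\theta+a}-A_\theta|\le K_0|a|,\qquad
\int_\Delta|A_{\theta+a}-A_\theta-a^\top\dot A_\theta-\tfrac12a^\top\ddot A_\theta a|\dd w\le K_0|a|^{2+\beta}.
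\]
\item[(D)] There is a vector $M_n$ of at most $K_0$ basic statistics such that, with probability at least $1-K_0/n$,
\[
|\theta_n-\theta-P_0/n-P_1M_n-P_2(M_n)|\le K_0n^{-3/2}(\log n)^{K_0}.
\]
Here $P_0$ is a vector, $P_1$ a linear map and $P_2$ a quadratic map, with coefficients bounded by $K_0$. These and the functions $\varphi$ may depend on $\theta$, but not on $n$.
\end{enumerate}
Condition (B) is void when $\beta=0$. Conditions (C) and (D) are void for a simple hypothesis, which is included as the case $p=0$.

Let $\ell_\theta$ be $P_1$ applied to the influence function of $M_n$, and define
\[
\psi_\theta(y,w)=\chi'\{\mu_\theta(w)\}\,\mathcal I\Phi_w(y)-\dot A_\theta(w)^\top\ell_\theta(y),\qquad
\Sigma_\theta(w,w')=\E_\theta\{\psi_\theta(Z,w)\psi_\theta(Z,w')\}.
\]
Let $\mathbb G_\theta$ be a centered Gaussian element of $L^2(\Delta)$ with covariance $\Sigma_\theta$. Denote the distribution function of $\|\mathbb G_\theta\|^2$ by $F_\theta$, and that of $S_n$ under $C_\theta$ by $F_{n,\theta}$. The main result is proved in Appendix A.

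\begin{prop}\label{prop:1}
Under conditions \textup{(A)--(D)}, there is a constant $K$ such that, for all $n\ge3$,
\[
\sup_{\theta\in\mathcal K}\,\sup_{x\in\R}|F_{n,\theta}(x)-F_\theta(x)|\le K\,n^{-(1+\beta)/2}(\log n)^K .
\]
\end{prop}

When the assumptions of \cite{GKNY} also hold, $F_\theta$ is necessarily the limit found there. The next result, proved in Appendix B, shows that the exponent obtained for $\beta=1$ is the best possible.

\begin{prop}\label{prop:2}
Let $d=2$, let $H_0$ be the simple hypothesis of independence, and let $A_n$ be either version of the CFG estimator. Then \textup{(A)--(D)} hold with $\beta=1$. There are constants $c,K>0$ such that, for all large $n$,
\[
\E S_n-\E\|\mathbb G\|^2\ge c\,\frac{(\log n)^2}{n},\qquad
\sup_x|F_n(x)-F(x)|\ge\frac1{n(\log n)^K}.
\]
\end{prop}

\section{Level of the parametric bootstrap test}\label{sec:4}

The procedure of \cite{GKNY} draws $N$ samples of size $n$ from $C_{\theta_n}$. For each of them, the ranks, both estimates and the statistic \eqref{eq:S} are recomputed. As $N\to\infty$, the proportion of replicates that are at least $S_n$ tends to
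\[
p_n=1-F_{n,\theta_n}(S_n-).
\]
One more condition is needed, on the way the limit varies with $\theta$.
\begin{enumerate}
\item[(E)] There is a vector of symmetric kernels $\dot\Sigma_\theta$, bounded by $K_0$, such that for $\theta\in\mathcal K$ and $|a|\le1/K_0$, the kernel $D=\Sigma_{\theta+a}-\Sigma_\theta-a^\top\dot\Sigma_\theta$ satisfies
\[
\int|D(w,w)|\dd w+\iint|D(w,w')|\dd w\dd w'\le K_0|a|^{1+\beta}.
\]
\end{enumerate}

\begin{prop}\label{prop:3}
Assume \textup{(A)--(E)} and let $0<\alpha_0<1/2$. There is a constant $K$ such that the following hold for all $n\ge3$, $\theta\in\mathcal K$ and $\alpha\in[\alpha_0,1-\alpha_0]$.
\begin{enumerate}
\item[\textup{(a)}] $|\Pr_\theta(p_n\le\alpha)-\alpha|\le Kn^{-(1+\beta)/2}(\log n)^K$.
\item[\textup{(b)}] Let $\alpha=k/(N+1)$ for an integer $k$, and reject $H_0$ when fewer than $k$ of the $N$ replicates are at least $S_n$. The probability of rejection differs from $\alpha$ by at most $Kn^{-(1+\beta)/2}(\log n)^K+K\ee^{-N/K}$.
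\end{enumerate}
\end{prop}

\begin{remark}
The statistic is not asymptotically pivotal, so the bootstrap distribution $F_{n,\theta_n}$ generally differs from $F_{n,\theta}$ by a random term of order $n^{-1/2}$. The proof in Appendix C shows that this term is linear in $\theta_n-\theta$ and, by parity, does not affect the level to that order.
\end{remark}

\section{Families that meet the conditions}\label{sec:5}

Call a function of $(\theta,z)$ \emph{tame} if it is infinitely differentiable and if it and each of its partial derivatives are bounded by some $K\lambda(z)^K$, locally uniformly in $\theta$. Call a copula family tame if it has positive densities $c_\theta$ and $\log c_\theta\{G(z_1),\ldots,G(z_d)\}$ is tame. The following statements are proved in Appendix D.

\begin{prop}\label{prop:4}
\begin{enumerate}
\item[\textup{(a)}] Every bivariate extreme-value copula other than the upper Fr\'echet--Hoeffding bound satisfies \textup{(A)}. Write $A(t)$ for $A(1-t,t)$. Condition \textup{(B)} holds if $A'(t)$ is $\beta$-H\"older as a function of $\log\{t/(1-t)\}$. In particular, it holds with $\beta=1$ if $A''$ exists and $t(1-t)A''(t)$ is bounded.
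\item[\textup{(b)}] A tame family satisfies \textup{(A)--(E)} with $\beta=1$ in each of these cases:
\begin{enumerate}
\item[\textup{(i)}] $\theta_n$ is a function of sample Kendall's taus and Spearman's rhos which is smooth near their population values and maps these values to $\theta$;
\item[\textup{(ii)}] the family is identifiable with nonsingular Fisher information, and $\theta_n$ maximizes the pseudo-likelihood over a compact subset of $\mathcal O$ whose interior contains $\mathcal K$.
\end{enumerate}
\item[\textup{(c)}] On the interior of their parameter ranges, the following bivariate families are tame: Gumbel--Hougaard, Galambos, H\"usler--Reiss, Student extreme-value with fixed degrees of freedom, the asymmetric versions of these four obtained by Khoudraji's device, Clayton with $\theta>0$, Frank, Plackett and Normal. The Gumbel--Hougaard and Normal families are tame in every dimension.
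\item[\textup{(d)}] Consider the Marshall--Olkin family $A_\theta(w)=1-\sum_j\theta_jw_j+\max_j\theta_jw_j$, $\theta\in(0,1)^d$, with either $d\ge3$, or $d=2$ and $\theta_1=\theta_2$. Let $\theta_n$ be a function of Kendall's taus as in \textup{(b)(i)}. Then \textup{(A)--(E)} hold with $\beta=0$.
\end{enumerate}
\end{prop}

Part (c) contains all twelve families in the simulation study of \cite{GKNY}. For example, the test of the Gumbel--Hougaard model based on the relation $\theta=1/(1-\tau)$ has level $\alpha+O\{(\log n)^K/n\}$, uniformly on compact subsets of $(1,\infty)$.

The estimators in part (d) exist because $1/\tau_{jk}=1/\theta_j+1/\theta_k-1$. These copulas have no density, so the conditions under which the bootstrap is justified in \cite{GKNY} fail. The test is nevertheless valid, with error $O\{(\log n)^K/\sqrt n\}$.

\section{Conclusion}

For smooth models, the test of Genest \textit{et al.} \cite{GKNY} is accurate to order $1/n$ up to logarithms, in any dimension and with the usual rank-based estimators. It remains valid, with an explicit rate, for models with a singular component.

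The results have some limits. For $\beta=1$, conditions (C)--(E) ask for more regularity in $\theta$ than a limit theorem does. Boundary points, such as independence in the Gumbel--Hougaard family, are excluded. The power of the logarithm has not been optimized, and no lower bound is claimed for $\beta<1$ or for the level error in Proposition \ref{prop:3}.

\appendix
\section*{Appendix A: Proof of Proposition \ref{prop:1}}

The index $\theta$ is dropped, and $n$ may be assumed large. The letters $K$ and $c$ denote positive constants that do not depend on $n$ or $\theta$ and may change from line to line. Put
\[
\eta=n^{-(1+\beta)/2},\quad T=(\log n)^{8d+2},\quad
L=n^{-1/2}\sum_i\psi(Z_i,\cdot),\quad N_\ell=n^{-1/2}\sum_i\ell(Z_i).
\]
With a view to Appendix C, we prove that, uniformly for $v$ in bounded subsets of $\R^p$,
\begin{equation}\label{eq:goal}
\sup_x|\Pr(S_n+n^{-1/2}v^\top N_\ell\le x)-F(x)|\le K\eta(\log n)^K .
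\end{equation}
The statistic is first reduced to $\|L\|^2+n^{-1/2}\Pi$ for a variable $\Pi$ of logarithmic size. The characteristic function is then treated separately for $|t|\le T$ and for $T\le|t|\le n/T$.

\subsection*{A.1. Moment bounds}

For real $z$, let $\nu(z)=\min\{G(z),1-G(z)\}$ and $\omega(z)=\min\{n,1/\nu(z)\}$. For a vector, let $\omega(z)=\max_j\omega(z_j)$. In both cases set $\epsilon(z)=\{\omega(z)/n\}^{1/2}\in[n^{-1/2},1]$. Note that
\[
\E\ee^{c\lambda(Z)}\le K,\quad \lambda(\hat Z_i)\le K\log n,\quad 1/\nu(z_j)\le K\ee^{\lambda(z)},\quad \E\omega(Z)\le K\log n.
\]
The function $h$ and its derivatives, evaluated at $\max_j(z_j+\log w_j)$, are bounded by $K\lambda(z)$. Since $G'\ge G(1-G)$,
\begin{equation}\label{eq:kappa}
|\kappa(z,y)|\le1/\max\{\nu(z),\nu(y)\}.
\end{equation}
Write $\|Y\|_r=(\E|Y|^r)^{1/r}$. If $\|Y\|_r\le(Kr)^K$ for all $r$, H\"older's inequality with $r=2-\log\nu(y_j)$ gives
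\begin{equation}\label{eq:kappa2}
\E|Y\kappa(Z^j,y_j)|\le K\lambda(y)^K.
\end{equation}
In particular, $|\psi(y,w)|\le K\lambda(y)^K$.

For a deterministic $a>0$, write $Y\prec a$ if $\|Y\|_r\le a(r\log n)^K$ for all $r\ge2$, uniformly in any indices on which $Y$ and $a$ depend. This relation is preserved by products, sums, integrals and maxima over $n^K$ indices. It implies $|Y|\le a(\log n)^K$ outside an event of probability $O(1/n)$. Two consequences of H\"older's inequality with $r=2+\log n$ will be used.
\begin{enumerate}
\item[(H1)] If $Y\prec1$ and $0\le X\le n^K$, then $\E|YX|\prec\E X+1/n$.
\item[(H2)] If $f(w)\prec n^K$, $g(w)\prec b$ and $\int|f|\dd w\prec a$ with $a\ge n^{-K}$, then $\langle f,g\rangle\prec ab$.
\end{enumerate}
For (H2), let $|\cdot|_r$ be the norm of $L^r(\Delta)$. Then $|\langle f,g\rangle|\le|f|_1^{1-1/(r-1)}|f|_r^{1/(r-1)}|g|_r$, while $|f|_r\prec n^K$ and $|g|_r\prec b$ by Fubini's theorem.

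We also use Rosenthal's inequality in the following form \cite{Hit}. For martingale differences $D_k$ and $r\ge2$,
\begin{equation}\label{eq:ros}
\Bigl\|\sum_kD_k\Bigr\|_r\le Kr\Bigl[\Bigl\|\Bigl\{\sum_k\E(D_k^2\mid\mathcal F_{k-1})\Bigr\}^{1/2}\Bigr\|_r+\bigl\|\max_k|D_k|\bigr\|_r\Bigr].
\end{equation}
It gives, for instance, $\sum_i\epsilon(Z_i)^2\prec1$.

A \emph{linear statistic} is a sum $N=n^{-1/2}\sum_ka(Z_k)$ with $\E a(Z)=0$ and $|a|\le(\lambda\log n)^K$. A \emph{quadratic statistic} is a sum
\[
Q=\frac1n\sum_kq_1(Z_k)+\frac1n\sum_{k\ne l}q_2(Z_k,Z_l),
\]
where $\E q_2(y,Z)=\E q_2(Z,y)=0$ for all $y$ and
\[
|q_1(y)|\le\{\lambda(y)\log n\}^K\omega(y),\qquad
|q_2(y,y')|\le\{\lambda(y)\lambda(y')\log n\}^K\min\{\omega(y),\omega(y')\}.
\]
Constants of size $(\log n)^K$ and products of two linear statistics are quadratic statistics.

\begin{lemma}\label{lem:1}
One has $N\prec1$ and $Q\prec1$. For $|t|\le T$,
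\[
\E(NQ\ee^{\ii t\|L\|^2})\prec n^{-1/2},\qquad \E\ee^{\ii t\|L\|^2}-\E\ee^{\ii t\|\mathbb G\|^2}\prec n^{-1}.
\]
The first three bounds also hold if all sums omit the index $n$.
\end{lemma}

\begin{proof}
The bounds on $N$ and on the $q_1$ term follow from \eqref{eq:ros}. We may take $q_2$ symmetric. Since $\min\{\omega(y),\omega(Z)\}^2\le\omega(y)\omega(Z)$, (H1) and \eqref{eq:ros} give $\sum_{l<k}q_2(y,Z_l)\prec\lambda(y)^K\{n\omega(y)\}^{1/2}$. Hence $D_k=\sum_{l<k}q_2(Z_k,Z_l)$ satisfies $D_k\prec n$ and $\E(D_k^2\mid\mathcal F_{k-1})\prec n$. A second use of \eqref{eq:ros} yields $Q\prec1$.

Put $\xi_k=(\psi(Z_k,\cdot),a(Z_k))$ and $f(g,x)=x\ee^{\ii t\|g\|^2}$ on $L^2(\Delta)\times\R$. The function $f$ is odd, and its derivatives of any fixed order are bounded by a polynomial in $T$, $\|g\|$ and $|x|$. Replace the $\xi_k$ one at a time by Gaussian vectors with the same covariance, as in Lindeberg's method. An odd function has mean zero under a centered Gaussian law. Therefore
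\begin{equation}\label{eq:odd}
\E f(\Xi)\prec n^{-1/2},\qquad \|\E f''(\Xi)\|\prec n^{-1/2}
\end{equation}
whenever $n^{1/2}\Xi$ is a sum of at most $n$ independent centered vectors whose norms are $\prec1$.

Removing $\xi_1$ from $\Xi=n^{-1/2}\sum_k\xi_k$ and using \eqref{eq:odd} and (H1) gives $\E\{f(\Xi)q_1(Z_1)\}\prec n^{-1/2}$. Next, let $\Xi_0$ omit $\xi_1$ and $\xi_2$. As $q_2$ is centered in each argument, $f(\Xi)$ may be replaced in $\E\{f(\Xi)q_2(Z_1,Z_2)\}$ by
\[
f(\Xi)-f(\Xi_0+n^{-1/2}\xi_1)-f(\Xi_0+n^{-1/2}\xi_2)+f(\Xi_0).
\]
This is $n^{-1}f''(\Xi_0)[\xi_1,\xi_2]$ up to an error $\prec n^{-3/2}$. By \eqref{eq:odd} and (H1), the expectation is $\prec n^{-3/2}$. Summing over the indices proves the third bound.

For the last bound, apply Lindeberg's method to $g\mapsto\ee^{\ii t\|g\|^2}$, expanding to order four. The fourth-order terms total $\prec1/n$. The third derivative is odd, so its mean at each hybrid sum is $\prec n^{-1/2}$, as in \eqref{eq:odd}. The third-order terms thus total $\prec n\cdot n^{-3/2}\cdot n^{-1/2}$.
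\end{proof}

\subsection*{A.2. Expansion of the statistic}

Let $e_{ij}=\hat Z_{ij}-Z_{ij}$. If $\nu(Z_{ij})\ge1/n$, define
\[
e^{(1)}_{ij}=\frac1n\sum_{k\ne i}\kappa(Z_{ij},Z_{kj}),\qquad
e^{(2)}_{ij}=\frac{1-2G(Z_{ij})}{nG'(Z_{ij})}+\frac{1+\log G(Z_{ij})}2\,(e^{(1)}_{ij})^2 .
\]
Otherwise set both equal to zero.

\begin{lemma}\label{lem:2}
Conditionally on $Z_i=z$, and with $\epsilon=\epsilon(z_j)$,
\[
e_{ij}\prec\lambda(z)\epsilon,\quad e_{ij}^{(1)}\prec\epsilon,\quad e_{ij}^{(2)}\prec\epsilon^2,\quad
e_{ij}-e_{ij}^{(1)}-e_{ij}^{(2)}\prec\lambda(z)\epsilon^3 .
\]
\end{lemma}

\begin{proof}
If $\nu(z_j)<1/n$, then $\epsilon=1$ and $|e_{ij}|\le\lambda(z)+K\log n$. Otherwise put $u=G(z_j)$, $\hat u=R_{ij}/(n+1)$, $s=|\hat u-u|/\nu(z_j)$ and $D=J'(u)(\hat u-u)$. By \eqref{eq:ros}, $s\prec\epsilon$ and $e^{(1)}_{ij}\prec\epsilon$. We have $J''/J'^2=1+\log u$ and $|J^{(k)}(u)|\le K\min(u,1-u)^{-k}$ for $k\le3$. Thus
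\[
|e_{ij}-D-\tfrac12(1+\log u)D^2|\le Ks^3\log n .
\]
This is Taylor's formula if $s\le1/2$, and it follows from $|e_{ij}|\le K\log n$ if $s>1/2$. To conclude, substitute $(1+1/n)D=e_{ij}^{(1)}+(1-2u)J'(u)/n$ and use $1/n\le\epsilon^2$.
\end{proof}

Let $\varphi$ be $\Phi_w$ or the score of a basic statistic, and put
\[
\rho_i\varphi=\varphi(\hat Z_i)-\varphi(Z_i)-\nabla\varphi(Z_i)^\top e_i^{(1)} .
\]
Then, for a quadratic statistic $Q^\varphi$,
\begin{equation}\label{eq:dec}
\sum_i\{\varphi(\hat Z_i)-\E\varphi(Z)\}=\sum_i\mathcal I\varphi(Z_i)+Q^\varphi+\sum_i\rho_i\varphi .
\end{equation}
To see this, let $k_n(z,y)=\sum_j\partial_j\varphi(z)\kappa(z_j,y_j)\one\{\nu(z_j)\ge1/n\}$ and $\bar k_n(y)=\E k_n(Z,y)$. Define $\bar k$ in the same way without the indicator. Then \eqref{eq:dec} is an identity, with $q_2(z,y)=k_n(z,y)-\bar k_n(y)$ and $q_1=(n-1)\bar k_n-n\bar k$. The bound required of $q_2$ follows from \eqref{eq:kappa} and \eqref{eq:kappa2}. As for $q_1$, the $j$th term of $n(\bar k-\bar k_n)(y)$ is $\prec1/\nu(y_j)$ by \eqref{eq:kappa} and (H1), and it is at most $Kn\lambda(y)^K$ by \eqref{eq:kappa2}.

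For the score of a basic statistic, Lemma \ref{lem:2} and $\sum_i\epsilon(Z_i)^2\prec1$ give $\sum_i|\rho_i\varphi|\prec1$. For $\Phi_w$, we claim that
\begin{equation}\label{eq:rho}
\int\sum_i|\rho_i\Phi_w|\dd w\prec1,\qquad \sum_i|\rho_i\Phi_w|\prec n^{(1-\beta)/2}.
\end{equation}
Put $Y_{ijk}=Z_{ij}-Z_{ik}+\log(w_j/w_k)$ and $\epsilon_{ij}=\epsilon(Z_{ij})$. Suppose that the maximizing indices at $Z_i$ and $\hat Z_i$ differ, and name them $j,k$ so that $|e_{ij}|\ge|e_{ik}|$. Then $|Y_{ijk}|\le2|e_{ij}|$, and the maximum differs from its linearization by at most $2|e_{ij}|$. By Lemma \ref{lem:2}, there is therefore a variable $W\prec1$, not depending on $i$ or $w$, such that
\[
|\rho_i\Phi_w|\le W\Bigl\{\epsilon(Z_i)^2+\sum_{j\ne k}\epsilon_{ij}\min(1,\epsilon_{ij}^2/Y_{ijk}^2)\Bigr\}.
\]
Under $\mathrm{d}w$, the variable $\log(w_j/w_k)$ has a bounded density, which gives the first part of \eqref{eq:rho}. By (B) and a dyadic decomposition, each term of the last sum has mean at most $K\E\{\Lambda(Z_{ij})\epsilon_{ij}^{1+\beta}\}$. Since
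\begin{equation}\label{eq:eps}
\epsilon^{1+\beta}\le n^{(1-\beta)/2}\epsilon^2=\eta\,\omega,
\end{equation}
this mean is $\prec\eta$. The terms lie in $[0,1]$ and are independent over $i$, so \eqref{eq:ros} gives the second part.

Let $\varphi^*$ be $P_1$ applied to the vector of scores of $M_n$, with zero entries for the Kendall components. Put
\[
\Psi_w=\chi'\{\mu(w)\}\Phi_w-\dot A(w)^\top\varphi^*,\qquad \Psi^g=\int g(w)\Psi_w\dd w,
\]
and define $\Phi^g$ likewise.

\begin{lemma}\label{lem:3}
There are quadratic statistics $Q(w)$ and an event $\Omega$ of probability $1-O(1/n)$ such that
\[
\Pi=2\langle L,Q\rangle+2\sum_i\rho_i\Psi^L+v^\top N_\ell
\]
satisfies $\Pi\prec1$ and
\[
\one_\Omega\,(S_n+n^{-1/2}v^\top N_\ell-\|L\|^2-n^{-1/2}\Pi)\prec\eta .
\]
Moreover, $\one_\Omega\,(\theta_n-\theta-n^{-1/2}N_\ell)\prec1/n$.
\end{lemma}

\begin{proof}
The argument of $\chi$ in $A_n(w)$ and the mean $\mu(w)$ lie in a fixed compact interval on which $\chi$ is smooth. For the Pickands estimator, the lower bound holds because a fixed proportion of the observations have all normalized ranks below $1-1/(2d)$. By \eqref{eq:dec} and \eqref{eq:rho}, the difference of these two numbers is $n^{-1/2}L_0(w)+n^{-1}\mathcal E_0(w)$, where
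\[
L_0(w)=n^{-1/2}\sum_i\mathcal I\Phi_w(Z_i),\qquad \mathcal E_0(w)=nc_n+Q^{\Phi_w}+\sum_i\rho_i\Phi_w ,
\]
with $\mathcal E_0(w)\prec n^{(1-\beta)/2}$ and $\int|\mathcal E_0|\prec1$. Hence $\sqrt n(A_n-A)(w)\prec1$, and
\[
\sqrt n(A_n-A)=\chi'(\mu)L_0+n^{-1/2}\{\chi'(\mu)\mathcal E_0+\tfrac12\chi''(\mu)L_0^2\}
\]
up to a remainder whose $L^1(\Delta)$ norm is $\prec1/n$.

For Kendall's tau, Hoeffding's decomposition has the form \eqref{eq:dec} without the last sum. In particular, $M_n\prec n^{-1/2}$. Let $\Omega$ be the event on which the inequality in (D) holds and $|\theta_n-\theta|\le1/K_0$. On $\Omega$, up to an error $\prec1/n$,
\[
\sqrt n(\theta_n-\theta)=N_\ell+n^{-1/2}\Bigl(Q'+\sum_i\rho_i\varphi^*\Bigr),
\]
where $Q'$ is a vector of quadratic statistics. This gives the last assertion.

By (C), it follows that
\[
\sqrt n(A_n-A_{\theta_n})=L+n^{-1/2}\mathcal E+\mathcal R,\qquad \mathcal E(w)=Q(w)+\sum_i\rho_i\Psi_w,
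\]
where $\one_\Omega\mathcal R(w)\prec1$ and $\one_\Omega\int|\mathcal R|\prec\eta$. The function $\mathcal E$ obeys the same bounds as $\mathcal E_0$. Expand the squared norm and apply (H2). This gives $\langle L,\mathcal E\rangle\prec1$ and $n^{-1}\|\mathcal E\|^2\prec\eta$, and every term containing $\mathcal R$ is $\prec\eta$ on $\Omega$. Finally, $\Pi=2\langle L,\mathcal E\rangle+v^\top N_\ell$.
\end{proof}

\subsection*{A.3. Integration over the simplex}

Let $\pi(w)=w_1\cdots w_d$. Fix $j$ and use the coordinates $s_k=\log(w_k/w_j)$, $k\ne j$. Then $\mathrm{d}w=(d-1)!\,\pi\dd s$ and $\pi\le\exp(-\max_k|s_k|)$. Moreover,
\begin{equation}\label{eq:orth}
\partial_j\Phi^g(z)=(d-1)!\int_{\{s_k<z_j-z_k,\ k\ne j\}}g(w)\pi(w)h'(z_j+\log w_j)\dd s .
\end{equation}

Let $\zeta=\psi(Y,\cdot)-\psi(Y',\cdot)$, where $Y$ and $Y'$ are independent with the law of $Z$ given $Z\in B$. Let $\Gamma$ be the covariance operator of $\zeta$.

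\begin{lemma}\label{lem:4}
The $k$th largest eigenvalues of $\Gamma$ and of $\Sigma$ are at least $ck^{-2d}$. Consequently,
\begin{equation}\label{eq:decay}
|\E\ee^{\ii t\|\mathbb G\|^2}|\le K\exp(-c|t|^{1/(2d)}),
\end{equation}
and $F$ has a bounded, Lipschitz density.
\end{lemma}

\begin{proof}
Let $g$ be smooth, compactly supported and orthogonal to the $p$ components of $\dot A$. Then $\langle g,\psi(z,\cdot)\rangle$ equals $\Phi^{\chi'(\mu)g}(z)$ plus a sum of functions of one coordinate each. By \eqref{eq:orth}, its distributional derivative $\partial_1\cdots\partial_d$ is $g(w^z)m(z)$, where $w^z_j=\ee^{-z_j}/\sum_k\ee^{-z_k}$ and
\[
m(z)=(-1)^{d-1}(d-1)!\,\pi(w^z)\,\chi'\{\mu(w^z)\}\,h'(z_1+\log w_1^z).
\]
On $B$, the function $m$ has constant sign and $|m|\ge c$.

Regard $g(w^z)$ as a function of $(z_1-z_2,\ldots,z_1-z_d)$. Compress a fixed smooth bump by the factor $k+p$ in the first of these variables. Let $g$ range over the span of $k+p$ translates of it with disjoint supports, all near the point corresponding to the center of $B$. The orthogonality constraints leave a space of dimension at least $k$. Choose a fixed bump $b\ge0$ such that $f(z)=g(w^z)b(z_1)$ is supported in $B$. For every constant $a$,
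\[
\Bigl|\int\{\langle g,\psi(z,\cdot)\rangle-a\}\,\partial_1\cdots\partial_df\dd z\Bigr|
=\int|m(z)|\,g(w^z)^2b(z_1)\dd z\ge c\|g\|^2 .
\]
The $L^2$ norm of $\partial_1\cdots\partial_df$ is at most $Kk^d\|g\|$. By the Cauchy--Schwarz inequality and (A), $\langle\Gamma g,g\rangle\ge ck^{-2d}\|g\|^2$. The minimax principle and $\Sigma\ge\frac12\Pr(Z\in B)\Gamma$ give the bounds on the eigenvalues. The left side of \eqref{eq:decay} is $\prod_k(1+4t^2\sigma_k^2)^{-1/4}$, with $\sigma_k$ the eigenvalues of $\Sigma$, and the remaining claims follow.
\end{proof}

For continuous $g$, put $\tilde g=\pi^{1/2}g$ and
\[
\|g\|_*=\|g\|+\sup_w|\tilde g(w)|+\sup_{w,w'}\frac{|\tilde g(w)-\tilde g(w')|}{\max\{\delta(w,w'),1/n\}^\beta}.
\]

\begin{lemma}\label{lem:5}
Suppose that $\beta>0$.
\begin{enumerate}
\item[\textup{(i)}] If $\|g\|_*\le1$, then $\Psi^g$ is of class $C^2$, its derivatives of orders $0$ to $2$ are bounded by $K\lambda^K$, and
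\[
|\nabla^2\Psi^g(z)-\nabla^2\Psi^g(z')|\le K\{\lambda(z)+\lambda(z')\}^K\max(|z-z'|,1/n)^\beta .
\]
\item[\textup{(ii)}] $\|\psi(y,\cdot)\|_*\le K\lambda(y)^K\log n$.
\item[\textup{(iii)}] Let $(Z_k,Z_k^\circ)$ be i.i.d.\ pairs with $\lambda(Z_k^\circ)\prec1$ and $\Pr(Z_k\ne Z_k^\circ)\le a$. Put
$L^\circ=n^{-1/2}\sum_k\{\psi(Z_k^\circ,\cdot)-\E\psi(Z_k^\circ,\cdot)\}$. Then $\|L\|_*\prec1$ and $\|L-L^\circ\|_*\prec a^{1/2}+n^{-1/2}$. The same holds if the sums omit the index $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The term involving $\varphi^*$ is of class $C^3$. As $\mu$ is bounded and Lipschitz for $\delta$, we have $\|\chi'(\mu)g\|_*\le K$. It thus suffices to treat $\Phi^g$. Differentiating \eqref{eq:orth} gives integrals, over the orthant and its facets, of $\tilde g$ times $\pi^{1/2}h^{(k)}(z_j+\log w_j)$ with $k\in\{1,2\}$. Translate $s$ by $(z_j-z_k)_{k\ne j}$ so that the domains no longer depend on $z$. A change from $z$ to $z'$ then moves $w$ by at most $K|z-z'|$ in the metric $\delta$. The second factor and its gradient in $z$ are bounded by $K\lambda(z)\pi^{1/2}$, and $\pi^{1/2}$ has uniformly bounded integrals over the domains. This proves the bounds for $|z-z'|\le1$. For $|z-z'|>1$, use the bound on the Hessian itself.

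(ii) Let $\delta=\delta(w,w')\le1$. If the maximizing indices for $w$ and $w'$ are $j$ and $k\neq j$, in either order, then $Z^j-Z^k$ lies in a fixed interval $I_{jk}$ of length at most $2\delta$. Hence
\[
|\partial_j\Phi_w(Z)-\partial_j\Phi_{w'}(Z)|\le K\lambda(Z)\Bigl\{\delta+\sum_{k\ne j}\one(Z^j-Z^k\in I_{jk})\Bigr\}.
\]
Multiply by $|\kappa(Z^j,y_j)|$ and take expectations. For $K'$ large, the event $\lambda(Z)>K'\lambda(y)\log(\ee/\delta)$ contributes at most $K\delta$, by \eqref{eq:kappa} and the exponential moment of $\lambda(Z)$. On its complement, use (B) and \eqref{eq:kappa2}. Together with (C), this gives
\begin{equation}\label{eq:mod}
|\psi(y,w)-\psi(y,w')|\le K\lambda(y)^K\delta^\beta\log(\ee/\delta),
\end{equation}
and (ii) follows.

(iii) By (ii), (H1) and \eqref{eq:ros}, the stated bounds hold for each value and for each difference quotient in $\|\cdot\|_*$. They hold for the $L^2$ norm by integration. The set $\{\min_jw_j\ge n^{-6}\}$ has a net of mesh $n^{-3/\beta}$ for $\delta$ with at most $n^K$ points, so the bounds hold for the maxima over this net. By \eqref{eq:mod}, passing to the nearest net point changes each normalized sum by $\prec n^{-5/2}$. If $\min_jw_j<n^{-4}$, then $\pi^{1/2}\le n^{-2}$, so the weighted sum is $\prec n^{-3/2}$ uniformly over such $w$. A pair with $\delta(w,w')\le1$ lies entirely in one of these two regions, and pairs with $\delta(w,w')>1$ are controlled by the supremum term.
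\end{proof}

\subsection*{A.4. Cancellation at low frequencies}

\begin{lemma}\label{lem:6}
For $|t|\le T$, one has $\E(\Pi\ee^{\ii t\|L\|^2})\prec n^{-\beta/2}$.
\end{lemma}

\begin{proof}
If $\beta=0$, this follows from $\Pi\prec1$, so let $\beta>0$. Lemma \ref{lem:1} covers the terms $\langle L,Q\rangle$ and $v^\top N_\ell$. Put $\mathsf F(g)=\ee^{\ii t\|g\|^2}g$, so that
\begin{equation}\label{eq:Flip}
\|\mathsf F(g)-\mathsf F(g')\|_*\le\|g-g'\|_*\{1+T(\|g\|_*+\|g'\|_*)^2\}.
\end{equation}
By exchangeability, \eqref{eq:eps} and (H1), it suffices to show that
\begin{equation}\label{eq:cond}
\E(\rho_n\Psi^{\mathsf F(L)}\mid Z_n=z)\prec\lambda(z)^Kn^{-1/2}\epsilon(z)^{1+\beta}.
\end{equation}
Work conditionally on $Z_n=z$, omit the factors $\lambda(z)^K$, and drop the index $n$ from $e_n$, $e_n^{(1)}$ and $e_n^{(2)}$. Label the coordinates so that $\nu(z_1)\le\cdots\le\nu(z_d)$, and put $\epsilon_j=\epsilon(z_j)$. Thus $\epsilon(z)=\epsilon_1$.

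By Lemmas \ref{lem:2} and \ref{lem:5}, the linear functional $g\mapsto\rho_n\Psi^g$ has norm $\prec\epsilon_1^2$ with respect to $\|\cdot\|_*$. In view of \eqref{eq:Flip}, deleting the $n$th summand of $L$ costs $\prec n^{-1/2}\epsilon_1^2$. From now on, $L$ omits this summand.

For a vector $a$, let $a_{[j]}$ be obtained by setting its coordinates after the $j$th to zero. Define
\[
\mathcal D_j(g)=\Psi^g(z+e_{[j]})-\Psi^g(z)-\nabla\Psi^g(z)^\top(e^{(1)}+e^{(2)})_{[j]}-\tfrac12\nabla^2\Psi^g(z)[e^{(1)}_{[j]},e^{(1)}_{[j]}]
\]
and $\mathcal T_j=\mathcal D_j-\mathcal D_{j-1}$. Since $\mathcal D_0=0$,
\[
\rho_n\Psi^g=\nabla\Psi^g(z)^\top e^{(2)}+\tfrac12\nabla^2\Psi^g(z)[e^{(1)},e^{(1)}]+\sum_{j=1}^d\mathcal T_j(g).
\]
The entries of $\nabla\Psi^L(z)$ and $\nabla^2\Psi^L(z)$ are linear statistics, by Lemma \ref{lem:5}. The variables $e_j^{(2)}/\epsilon_1^2$ and $e_j^{(1)}e_l^{(1)}/\epsilon_1^2$ are quadratic statistics, because \eqref{eq:kappa} gives $|\kappa(z_j,y_j)|\le\min\{\omega(z),\omega(y)\}$ when $\nu(z_j)\ge1/n$. By Lemma \ref{lem:1}, the first two terms contribute $\prec n^{-1/2}\epsilon_1^2$ to \eqref{eq:cond}.

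We claim that $\mathcal T_j$ has norm $\prec\epsilon_1^{1+\beta}\epsilon_j$. Let $\|g\|_*\le1$, and let $r(a)$ be the remainder of the second-order Taylor expansion of $\Psi^g(z+a)$. By Lemma \ref{lem:5}(i), $\nabla r\prec\epsilon_1^{1+\beta}$ uniformly on the segment from $e_{[j-1]}$ to $e_{[j]}$, whose length is $\prec\epsilon_j$. Now $\mathcal T_j(g)$ differs from $r(e_{[j]})-r(e_{[j-1]})$ by multiples of $e_j-e_j^{(1)}-e_j^{(2)}$ and of $e_je_l-e_j^{(1)}e_l^{(1)}$ for $l\le j$. These are $\prec\epsilon_1^2\epsilon_j$, which proves the claim.

If $d\nu(z_j)>1/2$, then $\epsilon_j\le Kn^{-1/2}$ and the claim is already enough. Otherwise, for each $l\le j$, select one of the half-spaces $\{y_l\le z_l\}$ and $\{y_l>z_l\}$ with probability $\nu(z_l)$. Let $H$ be their union, so that $\Pr(Z\in H)\le d\nu(z_j)\le1/2$. The functional $\mathcal T_j$ is determined by the observations that fall in $H$.

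For $k<n$, let $Z_k^\circ=Z_k$ if $Z_k\notin H$. If $Z_k\in H$, draw $Z_k^\circ$ afresh from the law of $Z$ given $Z\notin H$. The $Z_k^\circ$ are i.i.d.\ and independent of $\mathcal T_j$. By Lemma \ref{lem:5}(iii) and \eqref{eq:Flip},
\[
\mathcal T_j\{\mathsf F(L)-\mathsf F(L^\circ)\}\prec\epsilon_1^{1+\beta}\epsilon_j\{\nu(z_j)^{1/2}+n^{-1/2}\}\le2n^{-1/2}\epsilon_1^{1+\beta}.
\]
Finally, $\mathcal T_j\{\mathsf F(L^\circ)\}=\mathcal T_j(L^\circ)\ee^{\ii t\|L^\circ\|^2}$. Given $\mathcal T_j$, \eqref{eq:odd} bounds the mean of this variable by $n^{-1/2}(\log n)^K$ times the norm of $\mathcal T_j$. This proves \eqref{eq:cond}.
\end{proof}

\subsection*{A.5. Decay at high frequencies}

Let $\mathcal N=\{i:Z_i\in B\}$, and let $\mathcal G$ be the $\sigma$-field generated by $\mathcal N$ and the $Z_i$ with $i\notin\mathcal N$. Call the other observations \emph{free}. Given $\mathcal G$, they are i.i.d.\ with the law of $Z$ given $Z\in B$.

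We first construct a variable $\Pi^\sharp$ with two properties:
\begin{enumerate}
\item[(P1)] $\Pi^\sharp-\Pi\prec n^{-\beta/2}$;
\item[(P2)] given $\mathcal G$, it is symmetric in the free observations and is a sum of terms each involving at most six of them.
\end{enumerate}
For $\beta=0$, take $\Pi^\sharp=0$. For $\beta>0$, call a pair $(i,j)$ \emph{outer} if $|Z_{ij}|>K_0$, and \emph{inner} otherwise. Moving the free observations within $B$ does not alter the rank of an outer coordinate, so the corresponding $e_{ij}$ is $\mathcal G$-measurable. For an inner coordinate, $\epsilon(Z_{ij})\le Kn^{-1/2}$.

Let $e_i^{\mathrm{out}}$ keep the outer coordinates of $e_i$, and let $e_i^{\mathrm{in}}$ keep the inner coordinates of $e_i^{(1)}+e_i^{(2)}$, the other entries being zero. Obtain $\Pi^\sharp$ from $\Pi$ by replacing each $\Psi^L(\hat Z_i)$ with the second-order Taylor polynomial of $\Psi^L$ at $Z_i+e_i^{\mathrm{out}}$, evaluated at the increment $e_i^{\mathrm{in}}$. By Lemmas \ref{lem:2} and \ref{lem:5}, each replacement costs $\prec n^{-1-\beta/2}$, whence (P1). A term of the result involves the index $i$, one index from $L$ and at most four from the increments, whence (P2).

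\begin{lemma}\label{lem:7}
Let $V=\|L\|^2+n^{-1/2}\Pi^\sharp$. For $T\le|t|\le n/T$, one has $\E\ee^{\ii tV}\prec1/n$.
\end{lemma}

\begin{proof}
Choose a constant $K_1\ge1$ with $\|\zeta\|\le K_1$. Put
\[
m_2=\lfloor n/(2K_1^2|t|)\rfloor,\qquad m_1=m_2\lceil(\log n)^{8d}\rceil .
\]
Then $m_2\ge cT$ and $m_1=o(n)$. The event $|\mathcal N|<cn$ has exponentially small probability and is discarded. Given $\mathcal G$, select seven disjoint groups of free indices, each made up of two blocks of sizes $m_1$ and $m_2$.

Consider the conditional Hoeffding decomposition of $\Pi^\sharp$, whose components have order at most six. Let $\Pi'$ be the sum of the components that involve at least two selected indices. Components of the same order have the same variance, and the proportion of them retained in $\Pi'$ is at most $K(m_1/n)^2$. By orthogonality,
\[
|t|\,\|\Pi'\|_2\le K|t|\,(m_1/n)\,\|\Pi^\sharp\|_2\prec1 .
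\]
With $V_0=V-n^{-1/2}\Pi'$, it follows that
\begin{equation}\label{eq:tay}
\E\ee^{\ii tV}-\E\{\ee^{\ii tV_0}(1+\ii tn^{-1/2}\Pi')\}\prec1/n .
\end{equation}
Every component misses at least one group. Hence $\Pi'=\Pi'_1+\cdots+\Pi'_7$, where $\Pi'_j$ does not depend on group $j$ and $\|\Pi_j'\|_2\le\|\Pi'\|_2$. By \eqref{eq:tay}, it remains to show that the mean $\varpi$ of $\ee^{\ii tV_0}$ over any one group, all other observations being fixed, is $O(1/n)$ uniformly.

Let $Y_1$ and $Y_2$ be the sums of $\psi(Z_i,\cdot)$ over the two blocks of the group. Then $V_0$ equals $2\langle Y_1,Y_2\rangle/n$ plus a function of the first block plus a function of the second. Following G\"otze \cite{G79}, apply the Cauchy--Schwarz inequality once in each block to remove these two functions. This yields
\[
|\varpi|^4\le\E\exp(2\ii t\langle\tilde Y_1,\tilde Y_2\rangle/n)=\E\,\phi(2t\tilde Y_2/n)^{m_1},
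\]
where $\tilde Y_1$ and $\tilde Y_2$ are independent sums of $m_1$ and $m_2$ independent copies of $\zeta$, and $\phi(g)=\E\cos\langle g,\zeta\rangle\in[0,1]$.

If $\|g\|\le1/K_1$, then $\phi(g)\le\exp(-\langle\Gamma g,g\rangle/3)$. By the choice of $m_2$, this applies to $g=2t\tilde Y_2/n$. Let $b^2=8m_1t^2/(3n^2)$, and let $W$ be an independent centered Gaussian element with covariance $\Gamma$, whose eigenvalues are $\gamma_k$. Then
\begin{align*}
|\varpi|^4&\le\E\exp(-\tfrac12b^2\langle\Gamma\tilde Y_2,\tilde Y_2\rangle)=\E\,\phi(bW)^{m_2}\\
&\le\prod_k(1+\tfrac23m_2b^2\gamma_k^2)^{-1/2}+\Pr\{\|W\|>1/(bK_1)\}.
\end{align*}
Here $m_2b^2\ge c(\log n)^{8d}$ and $b^{-2}\ge c(\log n)^2$. By Lemma \ref{lem:4} and $\tr\Gamma\le K_1^2$, both terms are at most $K\exp\{-c(\log n)^2\}$.
\end{proof}

\subsection*{A.6. End of the proof}

For $|t|\le T$, Taylor's formula, (P1) and Lemmas \ref{lem:1} and \ref{lem:6} give
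\[
\E\ee^{\ii tV}-\E\ee^{\ii t\|\mathbb G\|^2}\prec\eta .
\]
The same holds for $T\le|t|\le n/T$, by Lemma \ref{lem:7} and \eqref{eq:decay}. For $|t|\le1/n$, the difference is $\prec|t|$ because $V\prec1$. Since $F$ has a bounded density, Esseen's smoothing inequality gives
\[
\sup_x|\Pr(V\le x)-F(x)|\le K\int_{|t|\le n/T}\bigl|\E\ee^{\ii tV}-\E\ee^{\ii t\|\mathbb G\|^2}\bigr|\frac{\mathrm{d}t}{|t|}+\frac{KT}n\prec\eta .
\]
By Lemma \ref{lem:3} and (P1), $S_n+n^{-1/2}v^\top N_\ell$ is within $\eta(\log n)^K$ of $V$ outside an event of probability $O(1/n)$. This proves \eqref{eq:goal}, and Proposition \ref{prop:1} is the case $v=0$.

\section*{Appendix B: Proof of Proposition \ref{prop:2}}

Conditions (A) and (B) are clear. Let $a_i=J\{i/(n+1)\}$, and let $G_n$ be the empirical distribution function of $a_1,\ldots,a_n$. Then $|G_n-G|\le1/n$. As $a_1=-\log\log(n+1)$ and $a_n=O(\log n)$,
\[
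\int|G_n-G|=O\Bigl(\frac{\log n}n\Bigr),\qquad \int_{-\infty}^{K}|G_n-G|=O\Bigl(\frac{\log\log n}n\Bigr).
\]
The function $J(u)+\log(1-u)$ is monotone, bounded near $1$ and of order $\log\log(1/u)$ near $0$. Comparing its Riemann sum with its integral, and applying Stirling's formula to the sum for $-\log(1-u)$, gives
\[
b_n:=\int(G_n-G)=\gamma-\frac1n\sum_ia_i=\frac{\log n}{2n}+O\Bigl(\frac{\log\log n}n\Bigr).
\]
Note that $c_n$ is either $0$ or $b_n$.

Put $l_j=\log w_j$. Under independence, $Y=\log A_n(w)$ equals
\[
c_n-\gamma+\frac1n\sum_i\max(a_i+l_1,a_{\sigma(i)}+l_2)
\]
for a uniform random permutation $\sigma$. Hence
\[
\E Y=c_n+\int\{G(y-l_1)G(y-l_2)-G_n(y-l_1)G_n(y-l_2)\}\dd y .
\]
This is $O(n^{-1}\log n)$ uniformly in $w$. For $w_1\in[1/4,3/4]$, it equals $c_n-2b_n+O(n^{-1}\log\log n)$, because $1-G$ is integrable at $+\infty$. On that range, therefore, $|\E Y|\ge cn^{-1}\log n$.

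The doubly centered version of the array $\max(a_i+l_1,a_k+l_2)$ is
\[
d_{ik}=-\int\{\one(a_i\le y-l_1)-G_n(y-l_1)\}\{\one(a_k\le y-l_2)-G_n(y-l_2)\}\dd y,
\]
and $|d_{ik}|\le K(1+|a_i|+|a_k|)$. We have $Y-\E Y=n^{-1}\sum_id_{i\sigma(i)}$. Expanding the powers and using the vanishing row and column sums, as in Hoeffding \cite{Hoe}, gives
\[
\var Y=\frac{\sum_{i,k}d_{ik}^2}{n^2(n-1)},\qquad
\E(Y-\E Y)^3=\frac{\sum_{i,k}d_{ik}^3}{n^2(n-1)(n-2)}=O(n^{-2}).
\]
With $\mathsf K_n(y,y')=G_n\{\min(y,y')\}-G_n(y)G_n(y')$,
\[
n^{-2}\sum_{i,k}d_{ik}^2=\iint\mathsf K_n(y-l_1,y'-l_1)\,\mathsf K_n(y-l_2,y'-l_2)\dd y\dd y' .
\]
Under independence, integration by parts shows that $\psi(\cdot,w)$ is the doubly centered version of $\Phi_w$. So $\Sigma(w,w)$ is the same integral with the kernel $\mathsf K$ formed from $G$. Both kernels are nonnegative, their integrals are bounded (being variances), and $|\mathsf K_n-\mathsf K|\le3/n$. Thus $n\var Y=\Sigma(w,w)+O(1/n)$ and $n\E Y^3=O(n^{-1}\log n)$, uniformly in $w$.

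For every real $y$, $(\ee^y-1)^2\ge y^2\ee^y\ge y^2+y^3$. It follows that
\[
\E S_n\ge\int\Sigma(w,w)\dd w+n\int(\E Y)^2\dd w-O(n^{-1}\log n),
\]
which is the first assertion. Finally, $S_n\prec1$ by the proof of Lemma \ref{lem:3}. Truncating the integral $\E S_n-\E\|\mathbb G\|^2=\int_0^\infty(F-F_n)$ at $(\log n)^K$ bounds it by $(\log n)^K\sup|F_n-F|+O(1/n)$. The second assertion follows.

\section*{Appendix C: Proof of Proposition \ref{prop:3}}

We first show that, for $\theta\in\mathcal K$ and small $a$,
\begin{equation}\label{eq:Fexp}
\sup_x|F_{\theta+a}(x)-F_\theta(x)-a^\top\dot F_\theta(x)|\le K|a|^{1+\beta},
\end{equation}
where $\dot F_\theta$ is bounded and Lipschitz in $x$.

Put $D=\Sigma_{\theta+a}-\Sigma_\theta$. For $s\in[0,1]$, let $\Sigma^s=\Sigma_\theta+sD$ and $R_s=(I-2\ii t\Sigma^s)^{-1}$. The operator $R_s$ has norm at most one. Let $\phi_s(t)$ be the characteristic function of the squared norm of a centered Gaussian element with covariance $\Sigma^s$. It satisfies \eqref{eq:decay}, because $\Sigma^s$ dominates $\Sigma_\theta/2$ or $\Sigma_{\theta+a}/2$. Differentiating $\phi_s=\det(I-2\ii t\Sigma^s)^{-1/2}$ gives
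\[
\partial_s\phi_s=\ii t\phi_s\tr(R_sD),\qquad \partial_s\tr(R_sD)=2\ii t\tr(R_sDR_sD).
\]
The kernels are bounded, so (E) implies $\iint D^2\le K|a|^{1+\beta}$. This also bounds the last trace.

Next, $R_0-I=2\ii t\Sigma_\theta-4t^2\Sigma_\theta R_0\Sigma_\theta$ has a kernel bounded by $K(1+t^2)$, and $\tr D=\int D(w,w)\dd w$. By (E), there is a vector $m(t)$ with $|m(t)|\le K(1+t^2)$ such that
\[
|\tr(R_sD)-a^\top m(t)|\le K(1+t^2)|a|^{1+\beta}
\]
for all $s\in[0,1]$. Integrating in $s$ yields
\[
|\phi_1-\phi_0-\ii t\phi_0\,a^\top m|\le K|t|(1+t^2)^2\exp(-c|t|^{1/(2d)})\,|a|^{1+\beta}.
\]
Fourier inversion proves \eqref{eq:Fexp}, with $\dot F_\theta(x)=-(2\pi)^{-1}\int\ee^{-\ii tx}\phi_0(t)m(t)\dd t$.

Let $x_\alpha$ satisfy $F_\theta(x_\alpha)=1-\alpha$. Then $c\le x_\alpha\le K$, by Lemma \ref{lem:4} and Markov's inequality. The variable $\|\mathbb G_\theta\|^2$ is the sum of $\sigma_1\chi_1^2$ and an independent nonnegative variable, where $c\le\sigma_1\le K$. The density $f_1$ of the first term is decreasing, so
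\[
F_\theta'(x_\alpha)\ge f_1(x_\alpha)F_\theta(x_\alpha)\ge c .
\]
Hence $v=\dot F_\theta(x_\alpha)/F'_\theta(x_\alpha)$ is bounded. Put $V'=S_n+n^{-1/2}v^\top N_\ell$.

Proposition \ref{prop:1} holds uniformly on a neighborhood of $\mathcal K$. Combine it with \eqref{eq:Fexp} and Lemma \ref{lem:3}. Outside an event of probability $O(1/n)$, we get $|N_\ell|\le(\log n)^K$ and
\[
\alpha-p_n=F_\theta(S_n)-F_\theta(x_\alpha)+n^{-1/2}\dot F_\theta(S_n)^\top N_\ell+O\{\eta(\log n)^K\}.
\]
Take $K'$ large. If $|S_n-x_\alpha|>n^{-1/2}(\log n)^{K'}$, then $\alpha-p_n$ and $V'-x_\alpha$ both have the sign of $S_n-x_\alpha$. Otherwise, since $F_\theta'$ and $\dot F_\theta$ are Lipschitz,
\[
\alpha-p_n=F_\theta'(x_\alpha)(V'-x_\alpha)+O\{\eta(\log n)^K\}.
\]
Apart from the exceptional event, $\{p_n\le\alpha\}$ thus lies between the two events $\{V'>x_\alpha\pm\eta(\log n)^K\}$. Part (a) now follows from \eqref{eq:goal}.

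For (b), note that given the data, the number of replicates that are at least $S_n$ is binomial with parameters $N$ and $p_n$. The probability of rejection is therefore $\Pr(p_n\le U_{(k)})$, where $U_{(k)}$ is the $k$th order statistic of an independent uniform sample of size $N$. This variable has mean $\alpha$. It lies outside $[\alpha_0/2,1-\alpha_0/2]$ with probability at most $2\ee^{-cN}$. Apply (a), with $\alpha_0/2$ in place of $\alpha_0$, conditionally on $U_{(k)}$.

\section*{Appendix D: Proof of Proposition \ref{prop:4}}

\textit{Part} (a). Put $x=\ee^{-z_1}$, $y=\ee^{-z_2}$, $t=y/(x+y)$ and $D(x,y)=(x+y)A(t)$. With one-sided derivatives where necessary,
\[
\Pr(Z^2\le z_2\mid Z^1=z_1)=D_x\,\ee^{x-D},\qquad D_x=A(t)-tA'(t).
\]
Both factors lie in $[0,1]$ and are nondecreasing in $z_2$. The second has derivative $yD_y\ee^{x-D}\le D\ee^{x-D}\le1+x$. This gives (B) with $\Lambda=K(1+x)$. It also shows that the conditional law dominates the density $yD_xD_y\ee^{x-D}$. From $(1-t)D_x+tD_y=A(t)$, we get $D_x\ge A(t)-t$ and $D_y\ge A(t)-1+t$. Both are bounded below near $t=1/2$ when $A(1/2)>1/2$, which proves (A).

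\medskip
\textit{Part} (b). The density $f_\theta$ of $Z$ has a tame logarithm, and (A) is immediate. Since $f_\theta\le\int|\partial_kf_\theta|\dd z_k$ on almost every line, the conditional density of $Z^k$ given $Z^j$ is at most $\E\{K\lambda(Z)^K\mid Z^j\}$. This gives (B).

Every $\theta$-derivative of $f_\theta$ is bounded by $K\lambda^Kf_\theta$, and the moments of $\lambda(Z)$ are bounded uniformly over all copulas. By Taylor's formula with integral remainder, expectations may be differentiated under the integral sign. Hence the $\theta$-derivatives of $\mu_\theta$ are bounded and Lipschitz for $\delta$, which gives (C).

In case (i), the sample Spearman's rho is $(n+1)/(n-1)$ times the rank average with score $12G(z_j)G(z_k)-3$. Basic statistics are $\prec n^{-1/2}$ by \eqref{eq:dec} and Hoeffding's decomposition, so Taylor's formula gives (D).

In case (ii), the normalized log pseudo-likelihood at $\vartheta$, minus its population value, is a basic statistic. It is Lipschitz in $\vartheta$ with constant $(\log n)^K$, so a grid argument shows that its supremum is $\prec n^{-1/2}$. By identifiability, compactness and nonsingularity of the information $I_\theta$, the Kullback--Leibler divergence is at least $c|\vartheta-\theta|^2$. Hence $a=\theta_n-\theta\prec n^{-1/4}$. Outside an event of probability $O(1/n)$, the maximum is interior and the score equation reads
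\[
0=M^{(1)}+(M^{(2)}-I_\theta)a+\tfrac12(\mathsf H+M^{(3)})[a,a]+O\{|a|^3(\log n)^K\}.
\]
Here $M^{(k)}$ collects the basic statistics formed from the $k$th $\theta$-derivatives of $\log c_\theta$, and $\mathsf H$ is the mean of the third derivative. This equation first gives $a\prec n^{-1/2}$ on that event. With $a_1=I_\theta^{-1}M^{(1)}$, it then gives
\[
a-a_1-I_\theta^{-1}(M^{(2)}a_1+\tfrac12\mathsf H[a_1,a_1])\prec n^{-3/2},
\]
which is (D).

In both cases, $P_1$ is smooth in $\theta$ and the scores are tame. Differentiation under the integral sign and \eqref{eq:kappa2} bound the $\theta$-derivatives of $\psi_\theta(y,w)$ by $K\lambda(y)^K$. So $\Sigma_\theta$ has bounded $\theta$-derivatives of orders one and two, and (E) holds.

\medskip
\textit{Part} (c). Positive functions with a tame logarithm form a class closed under sums and products. In the notation of (a), let $s=\log(x/y)$. For a symmetric extreme-value copula, write $D_x=a(s)$. Then
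\[
D=xa(s)+ya(-s),\qquad c_\theta=\ee^{x+y-D}\{a(s)a(-s)+a'(s)/y\}.
\]
It thus suffices that $\log a$ and $\log a'$ be tame. For the four families, $a(s)$ equals, respectively,
\[
(1+\ee^{-\theta s})^{1/\theta-1},\quad 1-(1+\ee^{\theta s})^{-1-1/\theta},\quad
\mathsf N\Bigl(\frac1\theta+\frac{\theta s}2\Bigr),\quad
\mathsf T_{k+1}\Bigl\{\Bigl(\frac{k+1}{1-\theta^2}\Bigr)^{1/2}(\ee^{s/k}-\theta)\Bigr\},
\]
where $\mathsf N$ and $\mathsf T_{k+1}$ are the normal and Student distribution functions.

Tameness of $\log a'$, and of $\log a$ in the first case, can be read from these formulas. In the second case, $a$ is bounded below for $s\ge0$, and for $s\le0$ it is $\ee^{\theta s}$ times a smooth positive function of $(\theta,\ee^{\theta s})$. In the third, the derivatives of $\log\mathsf N$ grow at most polynomially. In the fourth, $a$ is bounded below and has bounded derivatives. Khoudraji's device replaces $D$ by $(1-b_1)x+(1-b_2)y+D(b_1x,b_2y)$ with $b_1,b_2\in(0,1)$. This preserves the tameness of $D$, $\log D_x$, $\log D_y$ and $\log(-D_{xy})$.

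The Frank and Plackett densities are smooth and positive on the closed unit square, and $G$ has bounded derivatives. For the Clayton family,
\[
\log c_\theta=\log(1+\theta)+(1+\theta)(x+y)-(2+1/\theta)\log(\ee^{\theta x}+\ee^{\theta y}-1),
\]
which is tame. For the Normal family in any dimension, $\log c_\theta$ is a quadratic polynomial in the $q(z_j)$, where $q=\mathsf N^{-1}\circ G$. One has $|q|+q'\le K\lambda$ and $q''=q'(\ee^{-z}-1+qq')$, so $q$ is tame.

For the $d$-variate Gumbel--Hougaard family, let $x_j=\ee^{-z_j}$ and $D=(\sum_jx_j^\theta)^{1/\theta}$. The density is $\exp(\sum_jx_j-D)$ times a sum, over partitions of $\{1,\ldots,d\}$, of products over the blocks $I$ of
\[
D^{1-\theta|I|}\prod_{i=1}^{|I|-1}(i\theta-1)\prod_{j\in I}x_j^{\theta-1}.
\]
Each of these factors is positive and has a tame logarithm.

\medskip
\textit{Part} (d). With independent standard Gumbel variables $\xi_0,\ldots,\xi_d$, the model is
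\[
Z^j=\max\{\xi_j+\log(1-\theta_j),\ \xi_0+\log\theta_j\}.
\]
Restricting to the event $\xi_0\le0$ proves (A) on $[0,1]^d$. When $\theta$ changes by $a$, the index maximizing $\theta_jw_j$ changes only on a subset of $\Delta$ of measure $O(|a|)$. This gives (C) with $\ddot A_\theta=0$, and it shows that $\theta\mapsto\dot A_\theta$ is Lipschitz into $L^1(\Delta)$. Condition (D) follows as in (b)(i).

For (E), construct $Z$ and $\tilde Z$ from the same $\xi_j$, with parameters $\theta$ and $\theta+a$. Then $|Z-\tilde Z|\le K|a|$. Let $(Y,\tilde Y)$ be an independent copy of this pair. Since $|\psi|\le K\lambda^K$, condition (E) holds with $\dot\Sigma_\theta=0$ provided that, for each fixed $r$,
\[
\int\E\{\lambda(Y)^r|\psi_{\theta+a}(\tilde Y,w)-\psi_\theta(Y,w)|\}\dd w\le K|a| .
\]
The functions $\Phi_w(y)$, $\mu_\theta(w)$ and $\ell_\theta(y)$ are locally Lipschitz in $(\theta,y)$ with constant $K\lambda(y)$. The same is true of $\dot A_\theta$ and $\partial_j\Phi_w(y)$ as maps into $L^1(\Delta)$. In view of \eqref{eq:kappa2}, it remains to show that, for each fixed $r$,
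\[
\E\bigl[\{\lambda(Y)^r+\lambda(Z)^r\}\,|\kappa(\tilde Z^j,\tilde Y^j)-\kappa(Z^j,Y^j)|\bigr]\le K|a| .
\]
If $|Z^j-Y^j|>K|a|$, the indicator in $\kappa$ is unchanged, and the difference is at most
\[
K|a|\,\lambda(Z)\,\ee^{K|a|\lambda(Z)}\,|\kappa(Z^j,Y^j)|.
\]
By \eqref{eq:kappa}, $\E|\kappa(Z^j,Y^j)|^{3/2}<\infty$, so H\"older's inequality handles this case for small $a$. If $|Z^j-Y^j|\le K|a|$, treat the two values of $\kappa$ separately. By \eqref{eq:kappa} and $G'(z)/\nu(z)\le1+\ee^{-z}$, the conditional mean of $|\kappa(Z^j,Y^j)|\one(|Z^j-Y^j|\le K|a|)$ is at most $K|a|\lambda(Y)$ given $Y$, and at most $K|a|\lambda(Z)$ given $Z$. The same argument applies to $(\tilde Z,\tilde Y)$, and (E) follows.

\end{document}
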